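# CAN A FEDERATION FORM CAUSAL EVIDENCE BEYOND CONDITIONAL INDEPENDENCE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With hidden variables, a causal target can often be settled without any conditional-independence (CI) test, for instance by a Verma constraint or an instrumental inequality. We ask whether such evidence survives when data are spread over heterogeneous clients that share only a graph. Suppose each observed variable has $k$ states and each client holds $n$ records. For every finite candidate class there is $c>0$ such that, whenever $4\le n\le k^c$, a target is identifiable from unlimited clients if and only if CI queries determine it. The obstruction persists under large signals. Given Markov equivalent graphs and any sufficiently diffuse population for each, we construct federations whose clients are close to relabellings of those populations, yet whose data have exactly the same law. Every client can therefore violate a causal constraint by a constant margin without leaving a statistical trace. The proof shows that rare states are locally constrained only by CI, and uses them to cancel all other evidence at polynomial cost.

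## 1 INTRODUCTION

Independence is only one kind of causal evidence. Suppose a group of hospitals wants to know whether a referral affects an outcome other than through the treatment, while treatment and outcome share a hidden cause. No CI statement answers this question. A central analyst may still answer it, because the absence of a direct effect imposes inequalities on the observed distribution. Now let each hospital have its own population and few records. Pooling is unsafe, since a mixture of populations need not obey their common graph. One might hope that enough hospitals would make up for their small size. *Which causal targets can a federation of small, heterogeneous clients determine at all?*

Anonymous (2027) calls a set of CI queries that settles a target an *exact repair*, and shows that federation can change which repair is preferable. That analysis restricts evidence to CI queries and supplies their answers through an oracle that is either correct or abstains. We remove both restrictions and allow hidden variables. The server may see every raw record and apply any procedure. Our contributions are as follows.

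- **Exact repairs are complete.** For $4\le n\le k^c$, a target is identifiable precisely when it has an exact repair. Thus a fixed task needs either at most four records per client or at least a power of $k$.
- **Large violations can be exactly invisible.** All graphs in a Markov equivalence class can generate one common data law, even when their clients must stay near prescribed populations. The graphs need not be nested, and the result covers equality and inequality constraints together.
- **Rare states obey only CI.** On suitably rare states, every graph realises every weak interaction permitted by its d-separations. This gives equivalent graphs a shared set of adjustments, which we use to make the match exact.

## 2 RELATED WORK

**Federated and multi-environment discovery.** Hahn et al. (2026) give a CI-based federated method that allows latent confounding. The survey of Guo et al. (2026, Sec. 7.3) lists as open the conditions on local sample size and heterogeneity under which causal structure is identifiable. We answer this for discrete variables under unrestricted heterogeneity, in the range $4\le n\le k^c$. Guo et al. (2023) identify more than the equivalence class by assuming that mechanisms vary independently across environments. We make no such assumption.

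**Constraints from hidden variables.** Constraints beyond CI include the equalities of Verma & Pearl (1990) and the inequalities of Pearl (1995). Evans (2018) characterises the equalities for discrete variables, and Sachs et al. (2026) derive complete constraints for a class of graphs. These results concern one population. Our Lem. 1 expresses the familiar district structure of a latent projection (Evans & Richardson, 2014), and our use of random signs follows the parity constructions of Evans (2018; 2021). Simulating forbidden correlations on rare outcomes is the idea behind the detection loophole (Pearle, 1970).

**Limits of testing.** Shah & Peters (2020) and Gunsilius (2021) prove non-testability results for continuous variables. In our examples, a single population is testable with a constant margin. McCormack (2025) relates unbiased multinomial tests to separating polynomials, and Canonne et al. (2018) test CI with a quartic statistic. Valiant (2011) shows that symmetric testers are approximately blind to low-frequency states. Exact moment matching, including the correction of approximate solutions, appears in threshold-degree and sign-rank lower bounds (Razborov & Sherstov, 2010; Bouland et al., 2017). The new difficulty here is that each correction must stay inside its own causal model, and these models have different, generally unknown, constraints.

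## 3 PROBLEM FORMULATION

**Causal task.** Let $V$ be a set of $d$ observed variables, each with states $[k]=\{1,\dots,k\}$. A *graph* is a DAG on $V$ and finitely many hidden vertices. Write $\mathcal M_k(G)$ for the observed margins of Bayesian networks on $G$ with arbitrary finite hidden alphabets. Its members are *populations*. A *relabelling* permutes the states of each observed variable separately. Distances are in total variation.

Graphs are *Markov equivalent* if they have the same d-separations among observed variables. A task consists of a finite class $\mathcal G$ and a target map $\mathcal L$ on $\mathcal G$. A CI query $(u,v,S)$ asks whether $S$ d-separates $u$ and $v$. An *exact repair* is a set of queries whose answers determine $\mathcal L$. One exists if and only if $\mathcal L$ is constant on Markov equivalence classes.

**Definition 1 (Generic federation).** *A generic $G$-federation consists of finite hidden alphabets of size at least two and a law $\pi$, with a Lebesgue density, on the conditional probability tables of $G$. Each client independently draws tables from $\pi$ and then observes $n$ independent records from the resulting population $p$. Its data have law*
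$$P^n_\pi=\int p^{\otimes n}\,d\pi .$$

Unfaithful tables have Lebesgue measure zero (Meek, 1995). Hence almost every client has exactly the CI relations of $G$.

**Evidence interface.** The server receives the records of $K$ clients, grouped by client. The target is *identifiable from $n$ records* if some sequence of estimators returns $\mathcal L(G)$ with probability tending to one as $K\to\infty$, for every $G\in\mathcal G$ and every generic $G$-federation.

## 4 THE LIMIT OF FEDERATED CAUSAL EVIDENCE

### 4.1 FROM EXACT REPAIRS TO FOUR-RECORD TESTS

The positive direction uses the standard quartic measure of dependence.

**Proposition 1 (Four records answer a CI query).** *For each query there is a $\{-1,0,1\}$-valued function of four records whose mean, in every generic $G$-federation, is zero if the d-separation holds in $G$ and positive otherwise.*

App. B gives the proof.

### 4.2 WHAT A GRAPH CAN DO ON RARE STATES

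Let $\mathcal S$ consist of the sets $S\subseteq V$ with $|S|\ge2$ in which no pair $u,v$ is d-separated by $S\setminus\{u,v\}$. This family depends only on the Markov equivalence class.

**Proposition 2 (Rare-state realisation).** *Let $G$ have at most $w$ vertices. There are numbers $\chi_S(T)\in\{0,1\}$, for $S\in\mathcal S$ and $T\subseteq V$, with $\chi_S(S)=1$ and $\chi_S(T)=0$ unless $S\subseteq T$, for which the following holds. Fix integers $M,L\ge1$ and $\lambda\in(0,1]$, and put*
$$\varepsilon=\lambda(\lambda/2)^{|\mathcal S|}/M,\qquad \gamma=(\lambda/2)^wM^{-2d^2}.\tag{1}$$
*Take any population $q$ of $G$, sets $\mathcal X_v$ of at most $M$ new states, weights $\psi_v:\mathcal X_v\to(0,\varepsilon]$, and interactions $\psi_S:\prod_{v\in S}\mathcal X_v\to[1-\gamma,1+\gamma]$. Then $G$ has a population $p$ on enlarged alphabets such that:*

*(i) for all $T\subseteq V$ and $x_T\in\prod_{v\in T}\mathcal X_v$,*
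$$p(x_T)=\prod_{v\in T}\psi_v(x_v)\prod_{S\in\mathcal S:\ \chi_S(T)=1}\psi_S(x_S);\tag{2}$$

*(ii) $p$ is within $w(|\mathcal S|+1)\lambda$ of $q$;*

*(iii) no old state gains marginal probability, and each new state outside $\mathcal X_v$ has probability at most $1/L$;*

*(iv) each vertex needs at most $(2M)^{C_1}L$ new states, where $C_1$ depends only on $G$.*

Lem. 2 in App. C shows that (2) is the general positive solution of the CI equations on these states.

*Proof idea.* Each $S\in\mathcal S$ is connected by paths along which random signs can be passed. Intermediate vertices carry the signs in auxiliary states. The signs cancel unless all of $S$ is inspected, which creates one adjustable interaction. App. C gives the construction.

### 4.3 HOW HETEROGENEITY HIDES ALL OTHER EVIDENCE

**Theorem 1 (Exact indistinguishability).** *Let $\mathcal H$ be a finite set of Markov equivalent graphs. There is a constant $C=C(\mathcal H)$ with the following property. Let $n\ge1$ and $0<\eta\le1/2$. For each $G\in\mathcal H$, choose any $q_G\in\mathcal M_k(G)$ under which every observed variable takes at most $k/2$ values, each with probability at most $(\eta/n)^C$. Then there are generic $G$-federations $\pi_G$ such that:*

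*(a) the laws $P^n_{\pi_G}$, $G\in\mathcal H$, are all equal;*

*(b) every client population of $\pi_G$ is within $\eta$ of a relabelling of $q_G$.*

**Remark 1 (Why exactness matters).** *Randomly relabelled diffuse populations always look similar to one small client, because its records rarely share a value. This is true even for inequivalent graphs, and enough clients overcome it. Equality in (a) holds regardless of the number of clients. For $n\ge4$, Prop. 1 shows that Markov equivalence is necessary for it.*

*Proof idea.* After random relabelling, only the pattern of repeated values is informative. By Prop. 2, all the graphs can plant the same configurations of rare states. We make these states heavier than all the others. The CI equations then let us write the effect of the lighter states as a small signed combination of planted configurations. An effect involving $\rho$ records costs only $\mathrm{poly}(n/\eta)^\rho$ to express, and this is why polynomial alphabets suffice. A convergent series of corrections cancels the effect exactly while keeping all mixture weights nonnegative. Apps. D and E give the proof.

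### 4.4 WHEN A TARGET IS IDENTIFIABLE

**Corollary 1 (Completeness of exact repairs).** *For every finite class $\mathcal G$ there is $c>0$ such that, whenever $4\le n\le k^c$, a target is identifiable from $n$ records if and only if it has an exact repair. In that case, one ternary message per client and repair query suffices.*

**Remark 2 (Aggregation depth).** *The impossibility applies to every interactive or aggregating protocol, since the server already sees all the data. Even if clients come in known groups of $b$ with a shared population, a target without an exact repair requires $bn>k^c$.*

## 5 EXAMPLES

We consider one inequality constraint and one equality constraint. In both graphs $U$ is hidden.

- The *instrumental graph* is $X_1\to X_2\to X_3$ with $X_2\leftarrow U\to X_3$.
- The *Verma graph* is $X_1\to X_2\to X_3\to X_4$ with $X_2\leftarrow U\to X_4$.

Let $H$ be either graph, and let $G$ add the direct effect $X_1\to X_d$.

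**Corollary 2 (Constant margins need polynomially many records).** *Let $n^\star(k)$ be the least $n$ permitting a consistent test between generic $H$-federations and generic $G$-federations whose clients all lie at distance at least $1/6$ from $\mathcal M_k(H)$. There is $c>0$ such that, for large $k$,*
$$k^c\le n^\star(k)\le400k^d .$$

With identical clients, one record each would suffice. The polynomial requirement is therefore caused entirely by heterogeneity. App. F proves both corollaries.

## 6 CONCLUSION

For local sample sizes from four up to a power of the alphabet size, a federation determines the Markov equivalence class and, in the worst case, nothing finer. Verma constraints and causal inequalities can remain invisible even under large violations. This gives CI-based federated discovery a completeness guarantee. The guarantee concerns unrestricted heterogeneity, so assumptions linking the clients can allow more. Our exponent depends on the graphs and is not optimised; its best value remains open.

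# Appendix

## A NOTATION AND POLYNOMIAL INEQUALITIES

An *array* on finite, possibly empty, state sets $(\mathcal X_v)_{v\in V}$ assigns a number $a(x_T)$ to each partial configuration $x_T$, with $a(x_\varnothing)=1$. No summation constraints are imposed. States of different variables are regarded as distinct. An array is *Markov* if it is positive and
$$a(x_T)\,a(x_{T\setminus\{u,v\}})=a(x_{T\setminus\{u\}})\,a(x_{T\setminus\{v\}})\tag{3}$$
whenever $u,v\in T$ are d-separated by $T\setminus\{u,v\}$. We identify a population with its array of marginal probabilities. That array satisfies (3), as does its restriction to any subsets of the states.

We use two classical facts about a real polynomial $g$ of degree at most $r$ (Borwein & Erdélyi, 1995, Ch. 5).

- *Markov's inequality.* On an interval of length $\ell$, $\sup|g'|\le(2r^2/\ell)\sup|g|$.
- *Chebyshev's bound.* For $0<h\le1$, $|g(1)|\le(2/h)^r\sup_{[-h,h]}|g|$.

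## B PROOF OF THE FOUR-RECORD TEST

Fix a query $(u,v,S)$. Consider the event that all four records agree on $S$, records $1,2$ agree on $u$, and records $3,4$ agree on $u$. Let $E_1$ additionally require agreement on $v$ within the pairs $(1,2)$ and $(3,4)$. Let $E_2$ instead require it within $(1,3)$ and $(2,4)$. Then
$$\Pr_p(E_1)-\Pr_p(E_2)=\frac12\sum_{z,x,x',y,y'}\big(p(x,y,z)p(x',y',z)-p(x,y',z)p(x',y,z)\big)^2,$$
where $x,y,z$ are values of $u,v,S$. This is nonnegative and vanishes exactly when the CI holds in $p$. Almost every client is faithful, so $\mathbf 1_{E_1}-\mathbf 1_{E_2}$ proves Prop. 1. □

## C PROOF OF RARE-STATE REALISATION

### C.1 Connecting a Set

Fix $S\in\mathcal S$. A *fork* between $u,v\in S$ is a pair of directed paths from a common source outside $S$ to $u$ and $v$, meeting $S$ only at their ends. A *feed* from $u$ to $v$ is a directed path that meets $S$ only at its two ends.

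**Lemma 1 (Connecting tree).** *There is a nonempty $D_S\subseteq S$ that is connected by forks, such that every $u\in S\setminus D_S$ has a feed into $D_S$.*

*Proof.* Let $v$ be the last vertex of $S$ in a topological order, and let $D_S$ be its component under forks. Take $u\in S\setminus\{v\}$ and a path that d-connects $u$ and $v$ given $S'=S\setminus\{u,v\}$. At each collider outside $S'$, insert a shortest directed path down to $S'$ followed by its reverse. Trim the resulting walk so that $u$ and $v$ occur only at its ends. Its colliders now lie in $S'$, and its other interior vertices lie outside $S$.

Cut the walk at its colliders. Each piece is a fork or a feed. Pieces between two colliders are forks, and we discard those with equal ends. No feed starts at a collider, and none starts at $v$, by the choice of $v$. Thus every piece is a fork, except that the first may be a feed from $u$. □

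Choose a spanning tree of $D_S$ made of forks, and attach each $u\in S\setminus D_S$ by one feed. This gives a tree on $S$, which we root in $D_S$. Let $R_S$ be the set of vertices outside $S$ on the chosen paths, including their sources. Define
$$\chi_S(T)=\mathbf 1[S\subseteq T,\ T\cap R_S=\varnothing],\qquad \gamma_S=(\lambda/2)^{|R_S|}M^{-|S|(2|D_S|-1)}\ge\gamma .$$

### C.2 The Network

*Proof of Prop. 2.* Index $\mathcal X_v$ by a subset of $[M]$, and take it to be empty for hidden $v$. Extend $\psi_v$ by $0$ and $\psi_S$ by $1$ to all indices. Put $t_S=(\psi_S-1)/\gamma_S\in[-1,1]$.

Every vertex $v$ draws an index $Y_v$ uniformly from $[M]$, a tag uniformly from $[L]$, and a bit $Z_{v,0}$ with $\Pr(Z_{v,0}=1\mid Y_v)=\lambda\psi_v(Y_v)/\varepsilon$. For each $S\in\mathcal S$, run the following procedure with fresh randomness.

1. Each vertex is *on* with probability $\lambda$. If $v$ is off, set $Z_{v,S}=0$. If $v\notin D_S$ is on, let $Z_{v,S}$ be a fair sign.
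2. The source of each fork $e$ draws a message $(g_e,\xi_e)$ uniformly from $[M]^S\times\{\pm1\}$. Each $u\in S\setminus D_S$ that is on sends $(Y_u,\xi_e)$ along its feed $e$, where $\xi_e=Z_{u,S}$. A vertex of $R_S$ stores and forwards messages only if its own $Z_{v,S}$ equals $-1$.
3. Each $v\in D_S$ draws a guess $g_v$ uniformly from $[M]^S$. It *accepts* if it receives the message of every incident tree edge, $g_v(v)=Y_v$, $g_v=g_e$ for every incident fork, and $g_v(u)=Y_u$ for every incident feed from a vertex $u$.
4. If $v\in D_S$ is on and does not accept, $Z_{v,S}$ is a fair sign. If it is on and accepts, $Z_{v,S}$ is a sign with conditional mean $\prod_{e\ni v}\xi_e$. At the root, this mean is multiplied by $t_S(g_v)$.

The state of $v$ has one of three kinds.

- It is the *marked* state indexed by $Y_v$ if $Z_{v,0}=1$ and every $Z_{v,S}=1$.
- It is *ordinary* if all these variables are zero and all its parents are ordinary. Its value is then drawn from the mechanism of $v$ in a network for $q$.
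- Otherwise it is a *carrier*, recording $Y_v$, the variables $Z_{v,\cdot}$, the stored messages and the tag.

These states form a Bayesian network on $G$, because a child can read everything it needs from its parents' states. Indeed, $Z_{v,S}$ is always readable, $Y_v$ is readable whenever $Z_{v,S}\ne0$, and only carriers store messages.

Couple this network with the network for $q$, so that ordinary states agree with it. All states are ordinary unless some $Z$ variable is nonzero, which proves (ii). The coupling and the tags prove (iii). Counting carriers proves (iv).

For (i), fix $S$ and $T$. Condition on $Y$, the on/off choices, all guesses $g_v,g_e$, and $Z_{v,S}$ for $v\notin S$. This determines which vertices accept. Suppose all of $T$ is on, and take a nonempty $A\subseteq T\cap S$. The conditional mean of $\prod_{v\in A}Z_{v,S}$ is zero if some member of $A\cap D_S$ does not accept. Otherwise it is a multiple of $\mathbb E\prod_e\xi_e^{|e\cap A|}$. The signs are independent and the tree is connected, so this vanishes unless $A=S$.

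When $S\subseteq T$, all of $D_S$ accepts exactly when $Z_{v,S}=-1$ throughout $R_S$ and all $2|D_S|-1$ guesses equal $Y_S$. This event has probability $\gamma_S$, and on it the mean for $A=S$ is $t_S(Y_S)$. It is incompatible with $Z_{v,S}=1$ on $T$ if $T$ meets $R_S$. Expanding $\prod_{v\in T\cap S}(1+Z_{v,S})/2$ therefore gives
$$\Pr(Z_{v,S}=1\ \forall v\in T\mid Y)=(\lambda/2)^{|T|}\big(1+\chi_S(T)\gamma_St_S(Y_S)\big).$$
Given $Y$, the procedures for different $S$ and the bits $Z_{v,0}$ are independent. Each displayed factor depends only on $Y_T$. Multiplying these factors and $\prod_{v\in T}\lambda\psi_v(x_v)/(M\varepsilon)$ yields (2). □

### C.3 Product Form of Markov Arrays

**Lemma 2 (Product form).** *An array is Markov if and only if it has the form (2) with positive factors. The factors are unique. They satisfy $\psi_v(x_v)=a(x_v)$, and each $\log\psi_S(x_S)$ is a linear combination, with coefficients depending only on $G$, of the numbers*
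$$\log\Big(a(x_T)\Big/\prod_{v\in T}a(x_v)\Big),\qquad T\subseteq S.$$

*Proof.* Apply Prop. 2 with $M=1$ and with a single interaction $\psi_S$ different from $1$. The resulting population satisfies (3). Hence
$$\chi_S(T)+\chi_S(T\setminus\{u,v\})=\chi_S(T\setminus\{u\})+\chi_S(T\setminus\{v\})$$
for every d-separation in (3). It follows that all positive arrays of the form (2) are Markov.

Conversely, take a Markov array. Since $\chi_S(S)=1$ and $\chi_{S'}(S)=0$ unless $S'\subseteq S$, we can solve (2) uniquely on singletons and on $\mathcal S$, in order of size. The logarithmic system is triangular and gives the stated formulas. Every other set of size at least two has an equation (3) that expresses its entries through smaller sets. Induction extends (2) to those sets. □

## D THE EFFECT OF LIGHT STATES

### D.1 Profiles and Collision Polynomials

Fix $\mathcal H,n,\eta$ as in Thm. 1. Call a quantity *polynomially bounded* if it is at most $(n/\eta)^{C'}$ for some $C'$ depending only on $\mathcal H$. Let $w$ bound the number of vertices of the graphs, and set
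$$M=9d^2n^2,\qquad\lambda=\frac{\eta}{2w(|\mathcal S|+1)},\qquad\beta=\frac1{16|\mathcal H|}.$$
Take $\varepsilon,\gamma$ from (1), and put $\varepsilon_0=\varepsilon/(4n^2)$.

Fix one reference graph in $\mathcal H$. From now on, weights and interactions refer to its version of (2). A *profile* $\theta$ is a Markov array with weights in $(\varepsilon_0,\varepsilon)$ and interactions in $(1-\delta,1+\delta)$. Its size $|\theta|$ is its total number of states. By Lem. 2, a profile's log-interactions for any other graph in $\mathcal H$ are $O(\delta)$. We can therefore take $\delta=\gamma/C_2\le1/2$, with $C_2$ depending only on $\mathcal H$, so that **every graph in $\mathcal H$ realises every profile of size at most $M$** through Prop. 2. Let $\mathcal P$ be the set of these profiles up to renaming states, including the empty profile.

A *pattern* $F$ consists of a partition $F_v$ of $[n]$ for each $v\in V$. A *labelling* assigns a state of $v$ to every block of $F_v$ of size at least two. Different blocks may receive the same state. A labelling gives each record $i$ a partial configuration $x^i$. For an array $a$, define
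$$s_F(a)=\sum_{\text{labellings}}\ \prod_{i=1}^na(x^i),\qquad s(a)=(s_F(a))_F .$$
For a population, $s_F$ is the probability that $n$ independent records agree within every block. For the pattern consisting only of singletons, $s_F=1$ on every array.

For a vector $f$ indexed by patterns, write $f(a)=\langle f,s(a)\rangle$ and define the seminorm
$$\|f\|=\sup_{\theta\in\mathcal P}2^{-|\theta|}|f(\theta)| .$$
By (2), $f$ is a polynomial in the weights and interactions, of degree at most $n$ in each weight. Each term uses at most $dn$ states and contains the weight of every state it uses.

**Lemma 3 (Profiles of any size).** *Every profile satisfies $|f(\theta)|\le2^{|\theta|}\|f\|$.*

*Proof.* Only the case $m=|\theta|>M$ needs proof. Let $f_B$ be the sum of the terms that use exactly the set $B$ of states. At most $(m+1)^{dn}$ sets occur, each of size at most $dn$. By inclusion–exclusion,
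$$f_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}f(\theta|_A),$$
so $|f_B|\le4^{dn}\|f\|$. Thus $|f(\theta)|\le(4m+4)^{dn}\|f\|$. This is at most $2^m\|f\|$, since $dn\le\sqrt m/3$ and $\log_2(4m+4)\le3\sqrt m$. □

### D.2 The Main Estimate

**Lemma 4 (Light states have small effect).** *There is $\tau>0$, with $1/\tau$ polynomially bounded, for which the following holds. Let $p$ be a strictly positive population of a graph in $\mathcal H$. Suppose its states are divided into heavy and light states, its restriction to the heavy states is a profile $\theta$, and every light state has marginal probability at most $\tau$. Then, for all $f$,*
$$|f(p)-f(\theta)|\le\beta\,2^{|\theta|}\|f\| .$$

*Proof.* By Lem. 2, $p$ has the form (2) on all its states. Call a weight or interaction *light* if it has a light argument. Fix the other factors at their values in $\theta$, and collect terms by their monomial $\mathfrak m$ in the light factors:
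$$f(p)-f(\theta)=\sum_{\mathfrak m\ne1}c_{\mathfrak m}\,\mathfrak m(\psi).\tag{4}$$

*Step 1: coefficients.* Fix a monomial $\mathfrak m$ that occurs. Let $B$ be its set of light states, and let $j\le dn$ be its total degree in their weights. Deleting the other light states leaves $c_{\mathfrak m}$ unchanged. Treat the remaining light factors as free variables. When they lie in the profile ranges, the array is a profile of size at most $|\theta|+j$. By Lem. 3, $|f|\le2^{|\theta|+j}\|f\|$ there.

Suppose a polynomial of degree at most $n$ is bounded by $1$ on $(\varepsilon_0,\varepsilon)$. By Markov's inequality, its supremum norm $\sigma$ on $[0,\varepsilon]$ satisfies $\sigma\le1+\sigma/2$. Repeated use of that inequality then bounds its coefficient of order $r\ge1$ by $(4n^2/\varepsilon)^r$.

Apply this to each weight in $B$ to extract the weight part of $\mathfrak m$. What remains is a polynomial $P$ in the light interactions, with
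$$|P|\le2^{|\theta|}\|f\|(8n^2/\varepsilon)^j$$
when all its arguments lie in $[1-\delta,1+\delta]$. In any term contributing to $P$, at most $j$ records contain a light state. Each record contributes at most $2^d$ interactions. Hence $P$ has total degree at most $\Delta=2^dj$.

For $y$ with all coordinates in $[-1,1]$, apply Chebyshev's bound to $t\mapsto P(\mathbf 1+t(y-\mathbf 1))$ with $h=\delta/2$. This extends the bound on $P$ to such $y$ at a cost of $(4/\delta)^\Delta$. Extracting a coefficient takes at most $\Delta$ derivatives at the origin, each costing at most $\Delta^2$ by Markov's inequality. Therefore
$$|c_{\mathfrak m}|\le2^{|\theta|}\|f\|\,Q_1^{\,j},\qquad Q_1=\frac{8n^2}{\varepsilon}\left(\frac{4(2^ddn)^2}{\delta}\right)^{2^d}.\tag{5}$$

*Step 2: monomials.* Choose one labelled pattern that produces $\mathfrak m$, and list its partial records that contain a light state as $x^1,\dots,x^\rho$. Then $j\le d\rho$. The product $\prod_ip(x^i)$ equals $\mathfrak m(\psi)$ times at most $d\rho$ heavy weights and at most $2^d\rho$ heavy interactions. These are at least $\varepsilon_0$ and $1/2$, respectively. Thus
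$$\mathfrak m(\psi)\le Q_2^{\,\rho}\prod_{i=1}^\rho p(x^i),\qquad Q_2=2^{2^d}\varepsilon_0^{-d}.\tag{6}$$
The list determines $\mathfrak m$, so different monomials have different lists. Labelled blocks have size at least two. Hence every record in the list shares a light state with another record in it.

*Step 3: summation.* Fix $\rho\le n$ and the domains of the partial records, for which there are at most $2^{d\rho}$ choices. The sum of $\prod_ip(x^i)$ over such lists is at most the probability that each of $\rho$ independent records shares a light state with another.

Call a record a *repeat* if it contains a light state seen earlier. On this event, every non-repeat is the first occurrence of a state contained in some repeat. A repeat contains only $d$ states, so there are at least $\rho/(d+1)$ repeats. Given the past, a record is a repeat with probability at most $dn\tau$. If $dn\tau\le1$, the event therefore has probability at most $2^\rho(dn\tau)^{\rho/(d+1)}$.

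Combining this with (4)–(6) gives
$$|f(p)-f(\theta)|\le2^{|\theta|}\|f\|\sum_{\rho\ge2}\Big(2^{d+1}Q_1^dQ_2\,(dn\tau)^{1/(d+1)}\Big)^\rho .$$
Choose $\tau$ so that the bracket equals $\beta$. Then $dn\tau\le1$ and the sum is at most $\beta$. Since $Q_1$ and $Q_2$ are polynomially bounded, so is $1/\tau$. □

## E PROOF OF EXACT INDISTINGUISHABILITY

### E.1 Approximate Realisations

Let $\mathcal B$ be the convex hull of $\{\pm2^{-|\theta|}s(\theta):\theta\in\mathcal P\}$. Its support function is $\|\cdot\|$. It is a neighbourhood of zero in its finite-dimensional span, so $\overline{\mathcal B}\subseteq2\mathcal B$. By the separation theorem, Lem. 4 states that $s(p)-s(\theta)\in\beta2^{|\theta|}\overline{\mathcal B}$.

Set $L=\lceil2/\tau\rceil$. Choose $C$ so that $(n/\eta)^C$ is at least $2/\tau$ and at least the number of new states in Prop. 2(iv), for every graph in $\mathcal H$. The hypothesis on $q_G$ implies $k/2\ge(n/\eta)^C$. The new observed states therefore fit among those that $q_G$ does not use.

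For $G\in\mathcal H$ and $\theta\in\mathcal P$, Prop. 2 now gives a network with these properties:

- its marked states have array $\theta$;
- every other observed state has probability at most $\tau/2$;
- its observed margin is within $\eta/2$ of $q_G$.

For fixed $G$, we can use the same hidden alphabets for all $\theta$.

Let $\pi_{G,\theta}$ be the uniform law on the strictly positive tables in a sufficiently small neighbourhood of this network. Each resulting population $p'$ is within $\eta$ of $q_G$, and its unmarked states have probability at most $\tau$. The profile ranges are open, so by Lem. 2 its marked array is a profile $\theta'$ of the same size as $\theta$. Shrinking the neighbourhood ensures $s(\theta')-s(\theta)\in\beta\mathcal B$.

Write $s_G(\theta)=\int s(p')\,d\pi_{G,\theta}$. Lem. 4 gives
$$s_G(\theta)-s(\theta)\in2\beta2^{|\theta|}\overline{\mathcal B}\subseteq4\beta2^{|\theta|}\mathcal B .$$
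Hence there is a real matrix $E_G$, indexed by $\mathcal P$ and with finitely many nonzero entries in each row, such that
$$s_G(\theta)=s(\theta)+\sum_{\theta'}E_G(\theta,\theta')s(\theta'),\qquad\sum_{\theta'}|E_G(\theta,\theta')|\,2^{|\theta'|}\le4\beta\,2^{|\theta|}.\tag{7}$$

### E.2 Exact Correction with Nonnegative Weights

Work in the Banach space of countably supported row vectors on $\mathcal P$ with norm $\sum_\theta|\nu(\theta)|2^{|\theta|}$. Let $\bar E=\sum_{G\in\mathcal H}|E_G|$, with absolute values taken entrywise. By (7) and the choice of $\beta$, its operator norm is at most $1/4$.

Let $\nu_0$ be the unit mass at the empty profile, and define the convergent series
$$\nu=\nu_0\sum_{r\ge0}(3\bar E)^r,\qquad\mu_G=\nu\sum_{r\ge0}(-E_G)^r .$$
Then $\nu\ge\nu_0\ge0$ and $\nu\bar E=(\nu-\nu_0)/3\le\nu/3$, coordinatewise. Consequently
$$\mu_G\ge\nu-\sum_{r\ge1}\nu\bar E^{\,r}\ge\nu/2\ge0 .$$
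Also $\mu_G(I+E_G)=\nu$. Since $s$ is bounded on $\mathcal P$, we may sum (7) to obtain
$$\sum_\theta\mu_G(\theta)\,s_G(\theta)=\sum_\theta\nu(\theta)\,s(\theta).\tag{8}$$
The right side does not depend on $G$. Its all-singleton coordinate shows that the $\mu_G$ have the same positive total mass.

Normalise $\sum_\theta\mu_G(\theta)\pi_{G,\theta}$ to a probability law. Then permute the states of each observed variable uniformly at random, independently for each client. Call the resulting law $\pi_G$. It has a Lebesgue density and satisfies (b).

By (8), the probability that a client's records agree within the blocks of any pattern is the same for all $G$. Möbius inversion on the partition lattices shows that the exact pattern of equalities also has the same law. Given that pattern, the random permutations make the data uniform over all tables with that pattern. This proves (a) and completes the proof of Thm. 1. □

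## F PROOFS OF THE COROLLARIES

### F.1 Completeness of Exact Repairs

Suppose an exact repair exists. For each of its queries, average the statistic of Prop. 1 over the clients, and declare dependence if the average exceeds $K^{-1/3}$. The average has variance at most $1/K$, so all answers are correct with probability tending to one.

If no exact repair exists, two Markov equivalent graphs have different targets. Apply Thm. 1 to them with $\eta=1/2$, taking both populations uniform on $[\lfloor k/2\rfloor]^V$. Its hypothesis holds when $k\ge3(2n)^C$, and hence when $4\le n\le k^{1/(2C+1)}$. The two data laws then agree for every $K$, so every estimator errs with probability at least $1/2$ under one of them. Taking the smallest exponent over the finitely many pairs proves Cor. 1. □

### F.2 Constant Margins

In the instrumental example, neither $G$ nor $H$ has an observed d-separation. In the Verma example, both have only $X_1\perp X_3\mid X_2$. Thus each pair is Markov equivalent.

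Put $N=\lfloor k/2\rfloor$ and $N'=\lceil\sqrt N\rceil$. Under $q_G$, let $X_1=X_d$ be uniform on $[N]$, and let the intermediate variables be uniform on $[N']$, independently of each other and of $X_1$. Suppose $p\in\mathcal M_k(H)$ is at distance $\zeta$ from $q_G$.

*Instrumental graph.* Replace the law of $X_1$ by the uniform law on $[N]$. This moves $p$ by at most $\zeta$. Write $X_3=\varphi(X_2,\omega)$, with $\omega$ independent of $X_1$. Under the modified law,
$$1-2\zeta\le\Pr(X_2\le N',\,X_3=X_1)\le\sum_{x\le N'}\Pr(\varphi(x,\omega)=X_1)\le N'/N .$$
Hence $\zeta\ge(1-N'/N)/2$.

*Verma graph.* Replace the mechanism of $X_3$ by the uniform law on $[N']$. The $(X_2,X_3)$ margin of $p$ is within $\zeta$ of a uniform product, so this moves $p$ by at most $2\zeta$. Under the modified law, $X_1$ and $X_4$ are independent. Therefore
$$1-3\zeta\le\Pr(X_1=X_4)\le\max_xp(X_1=x)\le1/N+\zeta,$$
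and $\zeta\ge(1-1/N)/4$.

Apply Thm. 1 with $\eta=1/20$ and $q_H$ uniform on $[N]^V$. Its hypothesis holds whenever $(20n)^C\le\sqrt N$. The set $\mathcal M_k(H)$ is invariant under relabelling, so for large $k$ every client of $\pi_G$ is at distance at least $1/6$ from it. This proves the lower bound.

For the upper bound, take $n=400k^d$. By Cauchy–Schwarz, the expected distance between a client's empirical law and its population is at most $\frac12\sqrt{k^d/n}=1/40$. This distance is therefore below $1/12$ with probability at least $0.7$. Let each client vote against $H$ when its empirical law is at distance at least $1/12$ from $\mathcal M_k(H)$. Each vote is correct with probability at least $0.7$, so the majority vote is consistent. This proves Cor. 2. □
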